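\documentclass[a4paper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Minimax super-resolution in polynomial time\\ via list decoding and pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The superset method of Demanet, Needell and Nguyen recovers a $k$-sparse vector of length $n$ from $m>2k$ noiseless consecutive Fourier measurements. We prove a noisy version of this theorem with the optimal constant. Whenever $m\ge 2k$ and the super-resolution factor $n/m$ exceeds an absolute constant, a deterministic algorithm comes within a factor $1+\eta$ of the exact minimax error, using a number of operations polynomial in $n$ and $1/\eta$. Nothing is assumed about separation, clustering, signs or dynamic range. In this regime the result answers a question of Demanet and Nguyen. We also show that the matrix pencil method, followed by rounding to the grid, misses the minimax error by a factor exponential in $k$.
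\end{abstract}

\section{Introduction}

We study the recovery of a vector $x\in\C^n$ with at most $k$ nonzero entries from the data
\begin{equation}\label{eq:P}
y=Ax+e,\qquad \norm{e}_2\le\sigma,
\end{equation}
where $A_{jt}=\ee^{2\pi i jt/n}$ for $0\le j<m$ and $t\in\Z/n\Z$, and $2\le 2k\le m\le n$. The numbers $k$ and $\sigma$ are given.

When the super-resolution factor $n/m$ is large, neighboring columns of $A$ are almost parallel. The difficulty of \eqref{eq:P} is then measured by
\[
\eps_{2k}=\min_{|U|=2k}\sigma_{\min}(A_U),
\]
where $A_U$ consists of the columns indexed by $U$. A search through all $\binom nk$ supports finds a $k$-sparse vector that fits the data, and any such vector lies within $2\sigma/\eps_{2k}$ of $x$. Continuing work of Donoho \cite{Do}, Demanet and Nguyen \cite{DN} showed that $\sigma/\eps_{2k}$ is the order of the minimax error, and that it grows like the power $2k-1$ of the super-resolution factor. Estimates for the discrete model \eqref{eq:P} are in \cite{LL,BDGY}. Whether a polynomial-time algorithm can match the exhaustive search was left open in \cite[Section 2.1]{DN}.

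Several efficient methods come with partial guarantees. For $\sigma=0$ there are Prony's method, the matrix pencil \cite{HS}, and the superset method \cite{DNN}, whose main theorem gives exact recovery for $m>2k$. In the noisy case, \cite{DNN} estimates the perturbation of certain angles and projections, but not the recovery error. Stability is known for separated spikes \cite{CF,Mo} and for positive spikes \cite{MC}. For spikes that form separated clusters, MUSIC \cite{LL}, Prony's method \cite{KDB} and ESPRIT \cite{LLF,HL} have been analyzed. The recent bounds of Huang and Liu \cite{HL} have the optimal power of the super-resolution factor, with prefactors that grow exponentially with the cluster size, and they require the smallest amplitude to be large compared with the noise. The algorithms of \cite{CKPS,CCSW} need no separation, but they approximate the signal on the observation window, which corresponds to estimating $Ax$ rather than $x$. We know of no earlier polynomial-time method whose error is within a constant factor, or even a factor polynomial in $k$, of $\sigma/\eps_{2k}$ for all $k$-sparse vectors.

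In this paper we obtain the error $(1+\eta)\sigma/\eps_{2k}$ as soon as $n/m$ exceeds an absolute constant (Theorem \ref{thm:main}). No estimator can do better than $\sigma/\eps_{2k}$. The algorithm consists of
\begin{itemize}
\item a regularized form of the subspace identification of \cite{DNN}, which settles all entries outside one window of $O(k)$ grid points;
\item a list decoder that tolerates noise and proposes $O(k)$ supports inside this window; and
\item a pruning step, which either certifies an estimate or shows that the true support is on the list.
\end{itemize}

The algebra of the second step comes from coding theory. We use Sudan's interpolation \cite{Su} together with Wu's reduction of Reed--Solomon decoding to rational curve fitting \cite{Wu}. List decoding was applied to sparse recovery in \cite{PH} and, with a numerical study of its stability, in \cite{MPB}. Curve fitting with noise and outliers was studied in \cite{AK}. What is new here is a decoder that provably works at the minimax noise level, and a test for its output that loses no constant factor.

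\section{Minimax recovery}

We begin with the benchmark. Put $E=\sigma/\eps_{2k}$, and call $u\in\C^n$ \emph{consistent} if it is $k$-sparse and $\norm{Au-y}_2\le\sigma$. That the minimax error equals $E$ follows from Kirszbraun's extension theorem, which has been used for decoders in \cite{WV,CDPW}. We need a constructive version, based on the iteration of B\u{a}doiu and Clarkson \cite{BC}.

\begin{lemma}\label{lem:center}
Every estimator for \eqref{eq:P} has worst-case $\ell_2$ error at least $E$. Conversely, let $\cX$ be a nonempty compact set of consistent vectors, $0<\eta\le1$ and $I=\lceil16/\eta^2\rceil$. Start from any $u^1\in\cX$, let $c^i$ be the mean of $u^1,\dots,u^i$, and let $u^{i+1}$ be a point of $\cX$ farthest from $c^i$. If $i<I$ minimizes $\norm{u^{i+1}-c^i}_2$, then all of $\cX$ lies within $(1+\eta)E$ of $c^i$.
\end{lemma}

\begin{proof}
There are $k$-sparse $u,u'$ with $\norm{u-u'}_2=2E$ and $\norm{A(u-u')}_2=2\sigma$. Both are consistent with $y=A(u+u')/2$, which gives the lower bound. For the converse, the usual identities for the variance give
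\begin{align*}
\sum_{i<I}\frac{i}{i+1}\norm{u^{i+1}-c^i}_2^2
&=\frac1{2I}\sum_{i,l\le I}\norm{u^i-u^l}_2^2\\
&\le\frac{1}{2I\eps_{2k}^2}\sum_{i,l\le I}\norm{Au^i-Au^l}_2^2\\
&\le\frac1{\eps_{2k}^2}\sum_{i\le I}\norm{Au^i-y}_2^2\le IE^2 .
\end{align*}
The weights on the left add up to at least $I-2\sqrt I\ge I(1-\eta/2)$, and $(1-\eta/2)^{-1}\le1+\eta$.
\end{proof}

The set of all consistent vectors is a union of up to $\binom nk$ ellipsoids, so the lemma does not by itself give an efficient method.

We work in exact arithmetic. As is customary for subspace methods, an eigenvalue or singular value problem of order $p$ counts as $O(p^3)$ operations.

\begin{theorem}\label{thm:main}
There are absolute constants $s_0,C$ such that the following holds. Let $2k\le m\le n$, $\sigma\ge0$ and $0<\eta\le1$. For every $k$-sparse $x$ and every $y$ as in \eqref{eq:P}, Algorithm \ref{alg} uses $O(nm^3+m^5/\eta^2)$ operations and returns $\hat x$ with
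\begin{equation}\label{eq:main}
\norm{\hat x-x}_2\le(1+\eta)\,\frac{\sigma}{\eps_{2k}}\qquad\text{if } n\ge s_0m .
\end{equation}
For the remaining values of $n$, the error is at most $C^k\sigma/\eps_{2k}$.
\end{theorem}

The point of the theorem is \eqref{eq:main}, in which $s_0$ depends neither on $k$ nor on $\eta$. The last assertion is a by-product of the first step. With $\sigma=0$, the theorem contains the exact recovery guarantee of \cite{DNN} for every $n$. Gaussian noise is covered by taking for $\sigma$ a high-probability bound on $\norm e_2$. The upper bounds apply in particular to real $x$, while optimality refers to complex vectors.

We use the following notation. Fix a set $T\supset\supp x$ with exactly $k$ elements. Let $z_t=\ee^{2\pi it/n}$, and let $|t|$ be the distance from $t$ to $0$ in $\Z/n\Z$. For a polynomial, $\norm\cdot_1$ and $\norm\cdot_2$ are norms of the coefficient vector; the latter is also the $L^2$ norm on the unit circle. Let $\cP$ be the space of polynomials in $z$ of degree less than $m$, and put $y(p)=\sum_jp_jy_j$. Then \eqref{eq:P} reads
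\begin{equation}\label{eq:data}
\Big|y(p)-\sum_{\tau\in T}x_\tau p(z_\tau)\Big|\le\sigma\norm p_2,\qquad p\in\cP .
\end{equation}
Replacing $y_j$ by $z_t^{-j}y_j$ moves the index $t$ to $0$; we call this \emph{centering at $t$}. Finally, $a\preceq b$ means $a\le C^kb$, where $C$ is absolute unless stated otherwise. This notation absorbs powers of $k$.

\section{Noisy subspace identification}\label{sec:screen}

We first compress the data to $2k$ moments. Like the constructions in \cite{LL,BDGY}, ours spends about $m/2k$ measurements per node. Put
\[
h=\Big\lfloor\frac m{2k}\Big\rfloor,\quad \rho=\frac n{hk},\quad
\nu=\frac{9^k\sigma}{\sqrt h},\quad N=\nu\rho^{2k-1}.
\]
Then $m\le4kh$ and $2n/m\le\rho\le4n/m$. The vector $u_t=(-1)^t\binom{2k-1}{t}$, $0\le t<2k$, has $(Au)_j=(1-z_j)^{2k-1}$. Hence $\eps_{2k}\le\sqrt m\,(8\pi/\rho)^{2k-1}$, and
\begin{equation}\label{eq:NE}
N\preceq E .
\end{equation}
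An error of $\delta^kN$, with $\delta$ a small constant, is therefore negligible.

Define
\[
B(z)=1+h(1-z),\qquad D(z)=\frac1h\sum_{0\le i<h}z^i,
\]
and $\zeta(z)=1-1/B(z)$, $\zeta_t=\zeta(z_t)$. On the unit circle $\operatorname{Re}B\ge1$, so $|B|\ge1$ and $|\zeta|\le1$. Moreover $|DB|=|D+1-z^h|\le3$, and
\begin{equation}\label{eq:diff}
\zeta(z)-\zeta(z')=\frac{h(z'-z)}{B(z)B(z')} .
\end{equation}
For a polynomial $P$ of degree less than $2k$, the function $D^{2k}B^{2k-1}P(\zeta)$ is a polynomial in $z$ of degree less than $2kh\le m$. Its $L^2$ norm is at most $3^{2k-1}h^{-1/2}\norm P_1$. By \eqref{eq:data}, the functional $\mu(P)=y(D^{2k}B^{2k-1}P(\zeta))$ satisfies
\begin{equation}\label{eq:mom}
\Big|\mu(P)-\sum_{\tau\in T}\tilde x_\tau P(\zeta_\tau)\Big|\le\nu\norm P_1,
\end{equation}
where $\tilde x_\tau=x_\tau D(z_\tau)^{2k}B(z_\tau)^{2k-1}$. Note that $\zeta_0=0$ and $\tilde x_0=x_0$.

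For a set $V$ of indices let $Q_V(\zeta)=\prod_{\tau\in V}(\zeta-\zeta_\tau)$, so that $\norm{Q_V}_1\le2^{|V|}$.

\begin{lemma}\label{lem:sep}
Suppose $|B(z_t)|\le2$. Then for all $\tau$,
\begin{equation}\label{eq:sep}
|\zeta_t-\zeta_\tau|\ge\frac16\min\Big(1,\frac{|t-\tau|}{k\rho}\Big).
\end{equation}
If $t\notin V$ and $|V|\le k$, then $|Q_V(\zeta_t)|\ge33^{-k}\rho^{-|V|}$. This bound improves by a factor $R_0^{k/2}$ if $1\le R_0\le\rho$ and at least $k/2$ points of $V$ are farther than $R_0k$ from $t$.
\end{lemma}

\begin{proof}
Let $u=h|z_t-z_\tau|\ge|t-\tau|/(k\rho)$. Since $|B(z_\tau)|\le2+u$, \eqref{eq:diff} gives $|\zeta_t-\zeta_\tau|\ge u/(4+2u)$, and \eqref{eq:sep} follows. The $i$-th nearest point of $V$ is at distance at least $i/2$ from $t$, so it contributes a factor of at least $i/(12k\rho)$. If it is farther than $R_0k$, it contributes at least $R_0$ times this amount. Now use $|V|!\,k^{-|V|}\ge\ee^{-k}$ and $12\ee<33$.
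\end{proof}

On polynomials of degree at most $k$, define the Hilbert norm
\[
\norm Q_*^2=\norm Q_2^2+\nu^{-2}\sum_{0\le i<k}|\mu(\zeta^iQ)|^2 .
\]
If $\nu=0$, the second term is $0$ when all these moments vanish and $+\infty$ otherwise. The unit ball is an approximate kernel of the Hankel matrix of moments. From \eqref{eq:mom} and the definition, for $\deg P<k$ and $Q$ of finite norm,
\begin{equation}\label{eq:null}
\norm{Q_T}_*\le4^k,\qquad|\mu(QP)|\le\nu\norm Q_*\norm P_1 .
\end{equation}
The angle test of \cite{DNN} asks whether the whole kernel vanishes at a given node. Here is a quantitative version.

\begin{proposition}\label{prop:screen}
For each $t$ one can compute, in $O(m^3)$ operations, a score $\gamma_t$ and an estimate $\bar x_t$ with the following properties.
\begin{itemize}
\item[(a)] $\bar x_t=0$ if $t\notin T$, and $|\bar x_t-x_t|\preceq\gamma_tN$ if $t\in T$.
\item[(b)] $\gamma_t\le132^k$. If $1\le R_0\le\rho$ and at least $k/2$ points of $T$ are farther than $R_0k$ from $t$, then $\gamma_t\le(132/\sqrt{R_0})^k$.
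\end{itemize}
\end{proposition}

\begin{proof}
Center at $t$, and solve the least-squares problems
\begin{align*}
\alpha&=\min\{\norm Q_*:Q(0)=1\},\\
\alpha'&=\min\{\norm Q_*:Q(0)=0,\ Q'(0)=1\}.
\end{align*}
Set $\gamma=\min(\alpha\rho^{-k},\alpha'\rho^{1-k})$, and let $P=Q_{T\setminus\{0\}}$. The polynomial $Q_T/P(0)$ is admissible for $\alpha$ if $0\notin T$, and for $\alpha'$ if $0\in T$. Thus (b) follows from \eqref{eq:null} and Lemma \ref{lem:sep}.

We next find $v$ with $|v-x_0|\preceq\gamma N$. If $\gamma=\alpha\rho^{-k}$, take $v=0$, and let $Q$ attain $\alpha$. We may assume $0\in T$, so that $\deg P=k-1$. Applying \eqref{eq:mom} and \eqref{eq:null} to $QP$ gives $|x_0P(0)|\preceq\nu\alpha$. Hence $|x_0|\preceq\nu\alpha\rho^{k-1}=\gamma N$.

Otherwise let $Q=\zeta\tilde Q$ attain $\alpha'$, and take $v=\mu(\tilde Q)$. Then
\[
\mu(\tilde QP)=vP(0)+\mu\Big(Q\,\frac{P-P(0)}\zeta\Big).
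\]
Apply \eqref{eq:mom} on the left and \eqref{eq:null} on the right. This gives $|(v-x_0)P(0)|\preceq\nu\alpha'$, so $|v-x_0|\preceq\nu\alpha'\rho^k=\gamma N$.

In both cases $|v-x_0|\le C_1^k\gamma N$ with $C_1$ absolute. Return $v$ if $|v|>C_1^k\gamma N$, and $0$ otherwise. This proves (a).
\end{proof}

By \eqref{eq:NE}, $\norm{\bar x-x}_2\preceq E$. This proves the last assertion of Theorem \ref{thm:main}, and also the case $\sigma=0$. From now on $\sigma>0$ and $\rho$ is large.

Let $\Omega=\{t:\gamma_t>\theta^k\}$. By (a) and \eqref{eq:NE}, we can fix an absolute constant $\theta\in(0,1)$ such that
\begin{equation}\label{eq:easy}
\norm{(\bar x-x)_{\Omega^c}}_2\le E/2 .
\end{equation}
If $\Omega$ is empty we are done. Otherwise put $R_0=\lceil(132/\theta)^2\rceil$ and assume $\rho\ge R_0$. By (b), each $t\in\Omega$ has more than $k/2$ points of $T$ within distance $R_0k$. Any two elements of $\Omega$ share such a point. After centering at an element of $\Omega$, we therefore have
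\begin{equation}\label{eq:loc}
\Omega\subset\{|t|\le2R_0k\},\qquad|T\cap W|>k/2,
\end{equation}
where $W=\{|\tau|\le Rk\}$ and the integer $R\ge4R_0$ will be chosen later. We assume $\rho\ge6000R$. For $\tau\in W$ we have $h|1-z_\tau|\le7R/\rho\le1/2$. Hence $|D(z_\tau)|\ge1/2$, and
\begin{equation}\label{eq:W}
|\zeta_\tau|\le7R/\rho,\quad|B(z_\tau)|\le2,\quad|x_\tau|\le4^k|\tilde x_\tau| .
\end{equation}

\section{Noisy list decoding}\label{sec:list}

The estimates above lose a factor $C^k$ on $\Omega$. To recover it, we use the fact that more than $k/2$ roots of $Q_T$ lie in a known set of $O(k)$ points.

\begin{proposition}\label{prop:list}
For every $R$ and $\delta\in(0,1)$ there is $\rho_0$ with the following property. If $\rho\ge\rho_0$ and $|T\cap W|>k/2$, then one can compute from $\mu$, in $O(k^4)$ operations, a list of $O(k)$ subsets of $W$, one of which satisfies
\begin{equation}\label{eq:goodS}
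S\subset T,\qquad|x_\tau|\le\delta^kN\quad\text{for }\tau\in W\setminus S .
\end{equation}
The implied constants depend only on $R$ and $\delta$.
\end{proposition}

We use the variable $X=\rho\zeta/(7R)$, in which the nodes of $W$ lie in the closed unit disc. Let $\norm p_X$ be the $\ell_1$ norm of the coefficients of $p$ as a polynomial in $X$. We recall Mahler's inequality \cite{Ma}:
\begin{equation}\label{eq:mahler}
\norm{pq}_X\ge2^{-\deg(pq)}\norm p_X\norm q_X .
\end{equation}
We also need a simple form of Cartan's minimum modulus estimate.

\begin{lemma}\label{lem:annulus}
If $\deg p\le K$ and $K\ge1$, there is $r_*\in[1,2]$ such that $|p(X)|\ge(10\ee^4)^{-K}\norm p_X$ whenever $\big||X|-r_*\big|\le1/(16K)$.
\end{lemma}

\begin{proof}
We may take $p$ monic, with roots $\omega_i$. For $|X|\le3$ we have $1+|\omega_i|\le4+|X-\omega_i|$, so
\[
\norm p_X\le\prod_i(1+|\omega_i|)\le\frac{5^K|p(X)|}{\prod_i\min(1,|X-\omega_i|)} .
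\]
The function $\phi(r)=\sum_i\log^+(1/|r-|\omega_i||)$ has integral at most $2K$. It thus exceeds $4K$ on a set of measure at most $1/2$. The points within $1/(8K)$ of some $|\omega_i|$ have measure at most $1/4$. Choose $r_*\in[1,2]$ outside both sets. On the annulus, $|X-\omega_i|\ge|r_*-|\omega_i||/2$, so the denominator above is at least $2^{-K}\ee^{-4K}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:list}]
For polynomials of degree at most $k$, put
\[
Q^\sharp(\zeta)=\frac1\nu\,\mu_w\Big(\frac{Q(\zeta)-Q(w)}{\zeta-w}\Big),\quad[Q,P]=Q^\sharp P-QP^\sharp,
\]
where $\mu_w$ acts on the variable $w$. Expanding shows that
\begin{align*}
\nu[Q,P](\zeta)={}&\mu_w\Big(P(w)\frac{Q(\zeta)-Q(w)}{\zeta-w}\Big)\\
&-\mu_w\Big(Q(w)\frac{P(\zeta)-P(w)}{\zeta-w}\Big).
\end{align*}
Thus $[Q,P]$ has degree less than $k$, and \eqref{eq:null} gives
\begin{equation}\label{eq:br}
\norm{[Q,P]}_1\preceq\norm Q_*\norm P_* .
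\end{equation}
Here the coefficients are taken in the variable $\zeta$. So \eqref{eq:br} bounds $\norm{[Q,P]}_X$, and it also bounds $|[Q,P]|$ on the large disc $|X|\le\rho/(7R)$.

\emph{Step 1: from norms to supports.} Let $\delta_1>0$ be small. Call a Hilbert norm $\norm\cdot_\circ$ on polynomials of degree at most $k$ \emph{good} if
\[
\norm{Q_T}_\circ\le5^k,\qquad\norm{[Q_T,Q]}_X\le\delta_1^k\norm Q_\circ\quad\text{for all }Q .
\]
To any Hilbert norm we associate the set
\[
S=\Big\{\tau\in W:\max_{\norm Q_\circ\le1}|Q(\zeta_\tau)|<(165\rho)^{-k}\Big\},
\]
which takes $O(k^3)$ operations to compute. We claim that a good norm gives \eqref{eq:goodS}.

Testing with $Q_T/5^k$ and using Lemma \ref{lem:sep} shows that $S\subset T$. Let $\tau\in(T\cap W)\setminus S$, and let $Q$ attain the maximum at $\tau$. Since $Q_T(\zeta_\tau)=0$,
\[
\nu[Q_T,Q](\zeta_\tau)=\mu(Q_{T\setminus\{\tau\}})\,Q(\zeta_\tau).
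\]
Hence $|\mu(Q_{T\setminus\{\tau\}})|\le\nu(165\rho\delta_1)^k$. By \eqref{eq:mom}, \eqref{eq:W} and Lemma \ref{lem:sep},
\[
|x_\tau|\preceq\nu\rho^{k-1}\big((\rho\delta_1)^k+1\big)=N(\delta_1^k+\rho^{-k}).
\]
Fix $\delta_1$ to be a small absolute multiple of $\delta$, and require $\rho\ge1/\delta_1$. The claim follows. It remains to list $O(k)$ norms, one of which is good.

\emph{Step 2: reduction to one rational function.} Take an orthonormal basis for $\norm\cdot_*$. Among its elements choose $Q_1,Q_2$ for which $\Delta=[Q_1,Q_2]$ has the largest norm $\norm\Delta_X$. By bilinearity and \eqref{eq:null},
\[
\norm{[Q_T,Q]}_X\le(k+1)4^k\norm\Delta_X\norm Q_* .
\]
We put $\norm\cdot_*$ on the list. It is good if $\norm\Delta_X\le(\delta_1/8)^k$, so we assume $\norm\Delta_X>(\delta_1/8)^k$ from now on.

Write $a_Q=[Q,Q_2]$ and $b_Q=[Q,Q_1]$. Let $a,b$ denote these polynomials for the unknown $Q=Q_T$. Since the bracket is a $2\times2$ determinant, it obeys the Pl\"ucker identities
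\begin{align}
\Delta\,Q_T&=aQ_1-bQ_2,\label{eq:pl1}\\
\Delta\,[Q,Q_T]&=b_Qa-a_Qb .\label{eq:pl2}
\end{align}

Put $d=12R$, $K=(d+2)k$ and $M=1000K$. Let $X_1,\dots,X_M$ be equally spaced, in order, on a circle $|X|=r$ with $1\le r\le2$. We consider linear forms of one of the two types
\[
\Lambda_i(Q)=b_Q(X_i),\qquad\Lambda_i(Q)=a_Q(X_i)-g_i\,b_Q(X_i),
\]
where $g_i\in\C$, and the norm
\begin{equation}\label{eq:newnorm}
\norm Q_\circ^2=\norm Q_*^2+\frac1{\delta_2^{2k}M}\sum_{i=1}^M|\Lambda_i(Q)|^2 .
\end{equation}
If $\delta_2$ is a small absolute multiple of $\delta_1^2$, this norm is good provided that
\begin{equation}\label{eq:acc}
|\Lambda_i(Q_T)|\le\delta_2^k\qquad(1\le i\le M).
\end{equation}
Indeed, then $\norm{Q_T}_\circ^2\le16^k+1\le25^k$. At $X_i$, the right side of \eqref{eq:pl2} equals $a\Lambda_i(Q)-a_Q\Lambda_i(Q_T)$ for the first type, and $b_Q\Lambda_i(Q_T)-b\Lambda_i(Q)$ for the second. By \eqref{eq:br}, its root mean square over $i$ is $\preceq\delta_2^k\norm Q_\circ$. Its degree is less than $M$, so the discrete Parseval identity gives $\norm{\Delta[Q,Q_T]}_X\preceq\delta_2^k\norm Q_\circ$. By \eqref{eq:mahler}, $\norm{[Q,Q_T]}_X\preceq(\delta_2/\delta_1)^k\norm Q_\circ$, as required.

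We add to the list the norm of the first type with $r=1$. It is good if $\norm b_X\le\delta_2^k$, so we also assume $\norm b_X>\delta_2^k$. Our task is now to approximate $f=a/b$ along a circle. In the rest of the proof, implied constants may depend on $R$ and $\delta$, and on nothing else. In particular $\norm\Delta_X\succeq1$ and $\norm b_X\succeq1$.

\emph{Step 3: interpolation.} Compute $F(X,Y)=\sum_{i=0}^dF_i(X)Y^i$ with $\deg F_i\le k/4$ and $\sum_i\norm{F_i}_X=1$, such that
\[
\sum_iF_i\,Q_2^iQ_1^{d-i}=0\quad\text{at every node of }W .
\]
This homogeneous linear system has more than $kd/4=3Rk\ge|W|$ unknowns, so a solution exists. Let $F^{[l]}=\partial_Y^lF/l!$, and define
\[
H_l=b^{d-l}F^{[l]}(X,f)=\sum_{i\ge l}\binom ilF_i\,a^{i-l}b^{d-i}.
\]
These are polynomials with $\norm{H_l}_X\preceq1$. Taylor's formula reads $b^dF=\sum_lH_l\,(bY-a)^l$. Comparing coefficients of $Y$ and using \eqref{eq:mahler}, we get
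\begin{equation}\label{eq:Hbig}
\max_l\norm{H_l}_X\succeq1 .
\end{equation}

On the other hand, $\Delta H_0$ vanishes at every node of $T\cap W$. If $Q_1=Q_2=0$ at such a node, then $\Delta=0$ there. Otherwise \eqref{eq:pl1} shows that $(a,b)$ is a multiple of $(Q_2,Q_1)$ there, so that $H_0=0$. Thus $\Delta H_0$ has more than $k/2$ zeros in the closed unit disc. On the circle $|X|=\rho/(7R)$ we have $|\Delta H_0|\preceq\rho^{k/4}$, by \eqref{eq:br}. Divide out these zeros and apply the maximum principle, as one does with auxiliary functions in transcendence theory. On $|X|=1$ this gives $|\Delta H_0|\preceq(21R/\rho)^{k/2}\rho^{k/4}$. By \eqref{eq:mahler},
\begin{equation}\label{eq:Hsmall}
\norm{H_0}_X\preceq\rho^{-k/4}.
\end{equation}

\emph{Step 4: a simple root near $f$.} By \eqref{eq:Hsmall}, $f$ is an approximate root of $F$, but possibly a multiple one. Let $\kappa\in(0,1)$ be a small constant, chosen below in terms of $R$ and $\delta$, and put $\lambda_l=\kappa^{3^{d-l}}$ for $0\le l\le d$. For small $\kappa$, \eqref{eq:Hbig} gives an index $l$ with $\norm{H_l}_X\ge\lambda_l^k$. Take the least such index. Once $\kappa$ is fixed, \eqref{eq:Hsmall} lets us choose $\rho_0$ so that $l\ge1$. With $\lambda=\lambda_l$ we then have
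\[
\norm{H_l}_X\ge\lambda^k,\qquad\norm{H_{l-1}}_X<\lambda^{3k}.
\]

Apply Lemma \ref{lem:annulus} to $bH_l$, whose degree is at most $K$. On the resulting annulus $\mathcal A$ we have $|bH_l|\succeq\norm b_X\norm{H_l}_X$, while $|b|\preceq\norm b_X$ and $|H_l|\preceq\norm{H_l}_X$. Hence $|b|\succeq1$ and $|H_l|\succeq\lambda^k$ on $\mathcal A$. Put $G=F^{[l-1]}$, and expand
\[
G(X,f(X)+u)=\sum_{i\ge0}G_i(X)u^i .
\]
Here $G_i=\binom{l-1+i}{i}H_{l-1+i}/b^{d-l+1-i}$. So there is $C_*\ge1$, depending on $R$ and $\delta$ but not on $\kappa$, such that on $\mathcal A$
\begin{gather*}
|G_0|\le(C_*\lambda^3)^k,\qquad|G_1|\ge(\lambda/C_*)^k,\\
\textstyle\sum_{i\ge2}|G_i|\le C_*^k,\qquad|f|\le C_*^k,\qquad|b|\le C_*^k .
\end{gather*}
We require $C_*^2\kappa^{1/4}\le1/4$ and $C_*\kappa\le\delta_2$.

For $\lambda^{7k/4}\le|u|\le\lambda^{5k/4}$, both $|G_0|$ and $\sum_{i\ge2}|G_iu^i|$ are at most $(C_*^2\lambda^{1/4})^k|G_1u|\le|G_1u|/4$. By Rouch\'e's theorem, $G(X,\cdot)$ has exactly one root $g(X)$ within $\lambda^{5k/4}$ of $f(X)$. This root is simple, and $|g-f|\le\lambda^{7k/4}$. Consequently $g$ is single-valued and analytic in the interior of $\mathcal A$, $|g|\le2C_*^k$, and every other root is at distance at least $\lambda^{5k/4}/2$ from $g$. Furthermore,
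\[
|a-gb|=|b|\,|f-g|\le\delta_2^k\quad\text{on }\mathcal A .
\]
So $g_i=g(X_i)$ satisfies \eqref{eq:acc} if the circle $|X|=r$ lies in $\mathcal A$.

\emph{Step 5: following the root.} Some multiple $r\in[1,2]$ of $1/(32K)$ is within $1/(64K)$ of the central radius of $\mathcal A$. For this $r$, the closed disc of radius $1/(32K)$ about each $X_i$ lies in the interior of $\mathcal A$, and $|X_{i+1}-X_i|\le4\pi/M\le1/(64K)$. By Cauchy's estimate, the Taylor polynomial of $g$ of order $q$ at $X_i$ predicts $g(X_{i+1})$ with error at most $2^{1-q}C_*^k$. This is less than $\lambda_0^{5k/4}/4$ for a suitable $q=O(k)$. Then $g(X_{i+1})$ is the root of $G(X_{i+1},\cdot)$ nearest to the prediction.

Because the root is simple, the Taylor coefficients are determined recursively by $G(X,g(X))=0$ and the value $g(X_i)$, in $O(k^2)$ operations. Thus $l$, $r$ and $g(X_1)$ determine all the $g_i$ in $O(k^3)$ operations. We run this procedure for all $d$ values of $l$, all $32K+1$ values of $r$, and all of the at most $d$ starting roots. A run is abandoned if it meets a constant polynomial $G(X_i,\cdot)$, a selected root that is not simple, or a tie. Each completed run adds the norm \eqref{eq:newnorm} to the list. The run with the correct choices is completed, and its norm is good.
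\end{proof}

\section{Pruning the list}\label{sec:prune}

A candidate $S$ cannot simply be tested by least squares on $A_S$, since $T$ may have points outside $W$ whose locations are unknown. We let the test choose a filter that removes these points.

Put $L=24\rho/R$ and $\beta=(400\delta)^kN$. Let $S\subset W$ with $|S|<k$, and put
\[
j=\min(k-|S|,\lceil k/2\rceil)\ge1 .
\]
If $p\in\cP$ is divisible by $B^j$ and $\deg Q\le j$, then $Q(\zeta)p\in\cP$ and $\norm{Q(\zeta)p}_2\le\norm Q_1\norm p_2$. For $\xi\in\C^W$ define
\[
\operatorname{Res}(Q,\xi)=\max_p\Big|y(Q(\zeta)p)-\sum_{\tau\in W}\xi_\tau p(z_\tau)\Big|,
\]
where the maximum is over such $p$ with $\norm p_2\le1$. For each $t\in\Omega$, minimize
\begin{equation}\label{eq:test}
\frac{\norm Q_2^2}{L^{2j}}+\frac{\norm{\xi_{W\setminus S}}_2^2}{\beta^2}+\frac{\operatorname{Res}(Q,\xi)^2}{\sigma^2L^{2j}}
\end{equation}
over $\xi$ and over $Q$ with $\deg Q\le j$ and $Q(\zeta_t)=1$. This is a linear least-squares problem of size $O(m)$. Let $x^S_t$ be the entry $\xi_t$ of a minimizer. We \emph{accept} $S$ if the minimum is at most $3$ for every $t\in\Omega$.

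\begin{proposition}\label{prop:prune}
There are absolute constants $R$ and $\delta$ such that, under \eqref{eq:loc} and for $\rho\ge6000R$, the following holds for all $S\subset W$ with $|S|<k$.
\begin{itemize}
\item[(a)] If $S$ satisfies \eqref{eq:goodS}, then it is accepted.
\item[(b)] If $S$ is accepted, then $\norm{x^S-x_\Omega}_2\le E/2$.
\end{itemize}
\end{proposition}

Part (b) does not assume that $S\subset T$. It also leaves no room for a loss of $C^k$, so we compare with $\eps_{2k}$ directly. The next lemma is the tool for this.

\begin{lemma}\label{lem:divide}
Let $\rho\ge6000R$.
\begin{itemize}
\item[(a)] If $p\in\cP$ vanishes at $v$ nodes of $W$, then
\[
\max_{\tau\in W}|p(z_\tau)|\le\ee^k\sqrt m\,(16\pi R/\rho)^v\norm p_2 .
\]
\item[(b)] If $p\in\cP$ vanishes at $k$ or more nodes of $W$, one of which is $z_u$, then
\[
\Big\|\frac p{z-z_u}\Big\|_2\le214h\norm p_2,\quad
\Big\|\frac p{\zeta-\zeta_u}\Big\|_2\le858\norm p_2 .
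\]
\item[(c)] Let $U\subset W$ with $|U|=2k$. For $t\in U$, let $p_t\in\cP$ be the polynomial of least $L^2$ norm that equals $1$ at $z_t$ and $0$ at the other nodes of $U$. Then $\sum_{t\in U}\norm{p_t}_2^2\le\frac43\eps_{2k}^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $q\in\cP$, the $v$-th derivative of $\varphi\mapsto q(\ee^{i\varphi})$ is bounded by $m^v\sqrt m\norm q_2$. If this function vanishes at $\varphi_1,\dots,\varphi_v$, the Hermite--Genocchi formula gives
\begin{equation}\label{eq:HG}
|q(\ee^{i\varphi})|\le\sqrt m\,\norm q_2\,\frac{m^v}{v!}\prod_{l=1}^v|\varphi-\varphi_l| .
\end{equation}
Angles of nodes of $W$ differ by at most $4\pi Rk/n\le16\pi Rk/(m\rho)$, and $k^v/v!\le\ee^k$. This proves (a).

For (b), apply \eqref{eq:HG} to $q=p/(z-z_u)$ with $v=k-1$. The nodes of $W$ have angles of modulus at most $k/(24m)$, and $k^{k-1}/(k-1)!\le\ee^{k-1}$. On the arc $|\varphi|\le k/(12m)$ we obtain $|q|\le\sqrt m\,(\ee/8)^{k-1}\norm q_2$. The share of $\norm q_2^2$ carried by this arc is thus at most $\frac k{12\pi}(\ee/8)^{2k-2}\le\frac12$. Off the arc, $|z-z_u|\ge k/(12\pi m)$. Therefore
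\[
\norm q_2\le12\sqrt2\,\pi\,\frac mk\norm p_2\le214h\norm p_2 .
\]
The second inequality follows from \eqref{eq:diff}, because $|B(z_u)|\le2$ and $|B(z)|\le2+h|z-z_u|$.

For (c), fix $u\in U$. For $t\ne u$, the polynomial
\[
p_t\,\frac{z-z_t}{z-z_u}=p_t+(z_u-z_t)\frac{p_t}{z-z_u}
\]
lies in $\cP$ and vanishes at the nodes of $U\setminus\{u\}$. By (b) and $h|z_u-z_t|\le14R/\rho$, it is within $\norm{p_t}_2/2$ of $p_t$. Replacing a polynomial by the least-norm interpolant of its values on $U$ is an orthogonal projection. This projection fixes $p_t$, and sends the polynomial above to a multiple of $p_u$. With $q=p_u/\norm{p_u}_2$, it follows that $|\langle p_t,q\rangle|^2\ge\frac34\norm{p_t}_2^2$ for all $t\in U$. The $p_t$ are the columns of the pseudo-inverse of $A_U^{\top}$, so $\sum_t|\langle p_t,q\rangle|^2\le\eps_{2k}^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prune}]
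Let $j_0=|T\setminus W|$, which is less than $k/2$ by \eqref{eq:loc}. For $t\in\Omega$, the ideal filter is
\[
\Phi_t=Q_{T\setminus W}/Q_{T\setminus W}(\zeta_t).
\]
Every $\tau'\notin W$ has $|t-\tau'|\ge Rk/2$, so $|\zeta_t-\zeta_{\tau'}|\ge R/(12\rho)$ by \eqref{eq:sep}. Also $|\zeta_\tau-\zeta_t|\le14R/\rho$ for $\tau\in W$. Hence
\begin{equation}\label{eq:filter}
\norm{\Phi_t}_1\le L^{j_0},\qquad\max_{\tau\in W}|\Phi_t(\zeta_\tau)|\le169^k .
\end{equation}

(a) Since $S\subset T\cap W$, we have $j_0\le j$. Take $Q=\Phi_t$ and $\xi_\tau=x_\tau\Phi_t(\zeta_\tau)$. By \eqref{eq:filter}, \eqref{eq:goodS} and \eqref{eq:data}, each of the three terms of \eqref{eq:test} is at most $1$.

(b) Put $J=j+j_0$, so that $1\le J\le k$. The set $S\cup(T\cap W)$ has at most $2k-J$ elements. Enlarge it to a set $U_0\subset W$ with exactly $2k-J$ elements. Choose a set $U_1$ of $J$ points in $\{|\tau|\le k\}\setminus U_0$. Let $p_t$ be as in Lemma \ref{lem:divide}(c) for $U=U_0\cup U_1$.

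Fix $t\in\Omega\cap U_0$. We exchange the zeros of $p_t$ at $U_1$, which are close to $t$, for the zeros of the two filters. Set
\[
\tilde p=p_t\prod_{u\in U_1}\frac{\zeta_t-\zeta_u}{\zeta-\zeta_u},\qquad p=\Phi_t(\zeta)\,\tilde p .
\]
By \eqref{eq:diff}, $\tilde p$ lies in $\cP$ and is divisible by $B^J$. Before each of the $J$ divisions, the polynomial has at least $2k-J\ge k$ zeros among the nodes of $W$. Also $|\zeta_t-\zeta_u|\le19R_0/\rho$ for $u\in U_1$. Lemma \ref{lem:divide}(b) therefore gives
\begin{equation}\label{eq:ptilde}
\norm{\tilde p}_2\le(C_2R_0/\rho)^J\norm{p_t}_2,\qquad C_2=19\cdot858 .
\end{equation}
The polynomial $p\in\cP$ is divisible by $B^j$, and $\norm p_2\le L^{j_0}\norm{\tilde p}_2$. It equals $1$ at $z_t$ and vanishes at all other nodes of $U_0\cup T$.

Let $(Q,\xi)$ be the minimizer of \eqref{eq:test} at $t$. Since $S$ is accepted, \eqref{eq:data} and the definition of $\operatorname{Res}$ give
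\begin{gather*}
|y(Q(\zeta)p)-x_t|\le\sqrt{3(j+1)}\,\sigma L^j\norm p_2,\\
\Big|y(Q(\zeta)p)-\xi_t-\sum_{\tau\in W\setminus U_0}\xi_\tau p(z_\tau)\Big|\le\sqrt3\,\sigma L^j\norm p_2 .
\end{gather*}
As $\sqrt{3(j+1)}+\sqrt3\le5^J$ and $S\subset U_0$, we obtain
\[
|\xi_t-x_t|\le(5L)^J\sigma\norm{\tilde p}_2+\sqrt{3|W|}\,\beta\max_{\tau\in W}|p(z_\tau)| .
\]

By \eqref{eq:ptilde}, the first term is at most $(120C_2R_0/R)^J\sigma\norm{p_t}_2$. We fix $R=960C_2R_0$. Because $J\ge1$, this term is then at most $\sigma\norm{p_t}_2/8$.

For the second term, apply Lemma \ref{lem:divide}(a) to $\tilde p$ with $v=2k-J-1$. By \eqref{eq:filter} and \eqref{eq:ptilde}, the term is
\[
\preceq\delta^k\,\frac{\sigma\rho^{2k-1}}{\sqrt h}\,\sqrt m\,\rho^{-(2k-J-1)}\rho^{-J}\norm{p_t}_2\preceq\delta^k\sigma\norm{p_t}_2,
\]
with constants independent of $\delta$. For small $\delta$ it is also at most $\sigma\norm{p_t}_2/8$. By Lemma \ref{lem:divide}(c), the $\ell_2$ error on $\Omega\cap U_0$ is at most $\frac14\sqrt{4/3}\,E<0.3E$.

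If $t\in\Omega\setminus U_0$, then $x_t=0$ and $|x_t^S|\le\sqrt3\beta$. The $\ell_2$ error on these indices is at most $\sqrt{3|W|}\beta$, which by \eqref{eq:NE} is less than $0.2E$ for small $\delta$. This proves (b).
\end{proof}

Algorithm \ref{alg} assembles the three steps.

\begin{algorithm}[ht]
\caption{List decoding and pruning}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $y$, $n$, $k$, $\sigma$, $\eta$.
\STATE \textbf{identify:} compute $\gamma_t$ and $\bar x_t$ for all $t$, and the set $\Omega$.
\STATE If $\sigma=0$, $n<s_0m$ or $\Omega=\emptyset$, return $\bar x$.
\STATE \textbf{decode:} center at a point of $\Omega$, and compute the list $\mathcal L$ of Proposition \ref{prop:list}.
\STATE \textbf{prune:} apply the test \eqref{eq:test} to each $S\in\mathcal L$ with $|S|<k$.
\STATE If some $S$ is accepted, let $\hat x$ equal $x^S$ on $\Omega$ and $\bar x$ elsewhere.
\STATE Otherwise let $\cX$ be the set of consistent vectors supported in some $S\in\mathcal L$ with $|S|=k$, and let $\hat x$ be the point $c^i$ of Lemma \ref{lem:center}.
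\STATE \textbf{output:} $\hat x$, with the centering undone.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The constants are fixed in the order $\theta,R_0,R,\delta,\rho_0$, and all are absolute. Take $s_0=\max(\rho_0,6000R)$, and recall that $\rho\ge n/m$. The cases in which the algorithm returns $\bar x$ were treated in Section \ref{sec:screen}.

If some $S$ is accepted, then \eqref{eq:easy} and Proposition \ref{prop:prune}(b) give $\norm{\hat x-x}_2\le E$. Suppose that none is accepted. The list contains a set $S$ satisfying \eqref{eq:goodS}, and by Proposition \ref{prop:prune}(a) this set has $k$ elements. Hence $S=T$ and $x\in\cX$. Lemma \ref{lem:center} now gives \eqref{eq:main}.

Identification costs $O(nm^3)$ operations and decoding costs $O(k^4)$. Pruning solves $O(k^2)$ least-squares problems of size $O(m)$. The set $\cX$ is a union of $O(k)$ ellipsoids. Finding a farthest point of an ellipsoid amounts to optimizing a quadratic function on a sphere, which reduces to an eigenvalue problem \cite{GGM}. The last step therefore costs $O(km^3/\eta^2)$.
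\end{proof}

\section{Comparison with the matrix pencil}

A natural alternative is to estimate the nodes off the grid and then round them. Call an estimator a \emph{rounded pencil} if it acts as follows whenever $y$ is exactly a sum of $k$ exponentials with distinct nodes on the unit circle and nonzero amplitudes. It finds these nodes, moves each to the nearest grid point, and fits the amplitudes by least squares. Prony's method, the matrix pencil and ESPRIT all give estimators of this kind.

\begin{proposition}
Fix $k$, $m=2k$ and $\sigma>0$. As $n\to\infty$, the worst-case error of every rounded pencil is at least
\[
(1-o(1))\,\frac{2^{k-1}}{k\sqrt{k+1}}\cdot\frac\sigma{\eps_{2k}} .
\]
\end{proposition}

\begin{proof}
Let $\varphi=2\pi/n$ and
\[
\Gamma=\frac{(2/\varphi)^{2k-1}}{(k-1)!\,k!}.
\]
For $|U|=2k$, the rows of $A_U^{-1}$ are the coefficient vectors of the Lagrange polynomials of $U$. Their numerators have norm at most $2^{2k-1}$. Their denominators are smallest when the distances to the other nodes are $1,1,2,2,\dots,k-1,k-1,k$. Hence $1/\eps_{2k}\le(1+o(1))\sqrt{2k}\,\Gamma$.

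Let $T=\{0,\dots,k-1\}$ and $T'=T+2/3$, and extend the notation $z_\tau$ to real $\tau$. Let $e$ be the vector of norm $\sigma$ in the direction of the coefficients of $(z-1)^{2k-1}$. Let $\ell_\tau$ be the Lagrange polynomials of $T\cup T'$, and put $w_\tau=-e(\ell_\tau)$. Then $\sum_\tau w_\tau z_\tau^j=-e_j$ for $0\le j<2k$. The numerator of each $\ell_\tau$ tends to $(z-1)^{2k-1}$, whose norm is at least $2^{2k-1}/\sqrt{2k}$. So all $w_\tau$ are nonzero for large $n$. Since $\prod_{0\le i<k}(i+2/3)\le k!$, we also have $|w_0|\ge(1-o(1))\sigma\Gamma/\sqrt{2k}$.

Take for $x$ the restriction of $w$ to $T$. Then $y=Ax+e$ is exactly a sum of $k$ exponentials with nodes in $T'$. The estimator returns $\hat x=A_V^\dagger y$ on $V=\{1,\dots,k\}$.

Let $u$ consist of the weights of the divided difference at $z_0,\dots,z_k$, scaled so that $u_0=1$. Then $|u_i|\to\binom ki$ and $\norm{Au}_2=O(\varphi^k)$. The vector $x-w_0u$ is supported in $V$, so
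\[
\hat x-x=-w_0u+A_V^\dagger(w_0Au+e).
\]
Lagrange interpolation gives $\norm{A_V^\dagger}=O(\varphi^{1-k})$, so the last term is $o(|w_0|)$. Finally, $\norm u_2^2\to\binom{2k}k\ge4^k/(k+1)$. Combining these estimates proves the claim.
\end{proof}

\section{Conclusion}

Once the super-resolution factor exceeds an absolute constant, the exact minimax error for sparse vectors on a grid can be approached in polynomial time, at every sparsity $k\le m/2$. The result is theoretical. The value of $s_0$ given by the proof is very large, the noise bound $\sigma$ is an input, and we have not analyzed rounding errors. For $n/m<s_0$ we lose a factor $C^k$, and we do not know whether this loss can be avoided in polynomial time.

\end{document}
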